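# Sample complexity of policy search and the capacity of a policy class

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation based policy search evaluates every policy in a class on the same $n$ random scenarios. We determine, to first order in the horizon $H$, how large $n$ must be for all these estimates to be $\epsilon$-accurate in every (possibly partially observed) environment with returns in $[0,1]$. We assume finitely many actions and a fixed class of randomized policies whose sampling rules have finite VC dimension. There is a sharp threshold at $n=CH/\kappa(\epsilon)$, where $\kappa(\epsilon)=2\epsilon^2+O(\epsilon^4)$ is explicit and $C$ is a Shannon capacity of the class. The capacity is zero exactly when the action probabilities have finite sequential fat-shattering dimension at every scale. For deterministic policies it is the logarithm of an integer, and below the threshold no method of choosing a policy can guarantee regret $\epsilon$.

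## 1 Introduction

Given a simulator for a Markov decision process and a class $\Pi$ of policies, one can fix $n$ independent sequences of random numbers, called scenarios, and select the policy that performs best on them. This works if estimated values are uniformly close to true values. Bartlett and Tewari [1] asked which properties of $\Pi$ determine the rate of this convergence.

The known answers are bounds. For finitely many actions, Kearns, Mansour and Ng [16] showed that about $dH/\epsilon^2$ scenarios suffice, where $d$ is a VC dimension. Ng and Jordan [20] treated continuous actions under a Lipschitz condition. Bartlett and Tewari replaced that condition by a bound on computation, and showed that with continuous actions finite pseudodimension alone is not enough.

Recent work on autoregressive learning studies the same effect of iteration. Joshi et al. [13] showed that order $dH$ is necessary for some deterministic classes, while finite Littlestone dimension gives $O(\log H)$. Hanneke, Mehalel and Moran [7] obtained intermediate rates for the fixed dynamics that appends a token, and stochastic generators are studied in [4]. These results do not give the sample complexity of a given policy class.

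We answer the question of [1] for finite action sets, under the VC assumption of [16], in the worst case over environments. Think of an unknown policy as a message. Several experimenters, working separately, show it adaptively chosen observations and record its actions. The *capacity* $C(\Pi)$ is the largest rate at which their pooled records gain information about the policy. Theorems 1 and 2 show that, for fixed $\Pi$ and $\epsilon$, uniform accuracy $\epsilon$ takes

$$
n=\left(\frac{C(\Pi)}{\kappa(\epsilon)}+o(1)\right)H
$$

scenarios as $H\to\infty$. Informally, an environment causes overfitting by steering towards observations on which policies differ, and it can steer only with what it has learned from their actions. The threshold depends on the action probabilities alone, so it is the same for all sampling rules of finite VC dimension.

We then relate capacity to combinatorial dimensions. Theorem 3 implies that $o(H)$ scenarios suffice exactly when the sequential fat-shattering dimensions are finite. Theorem 4 shows that for deterministic classes $e^{C(\Pi)}$ is an integer, and that maximizing the empirical value is asymptotically minimax, including the constant. This integer counts independent branching across several trees. It is related to the op-dimension of model theory [6,2], while the corresponding count for one tree underlies the spanning capacity of [12]. For randomized classes our lower bound concerns the empirical estimates, and we leave open whether another method has a better constant.

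Section 2 gives the definitions. Sections 3 and 4 prove the upper and lower bounds. Section 5 contains the combinatorial results and two examples.

## 2 Preliminaries

Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, $I$ is mutual information, and $[m]=\{1,\dots,m\}$. Let $X$ be a space of observations, $A$ a finite set of at least two actions, and $\Xi$ a distribution of random *seeds*. A *policy* is a map $(x,\xi)\mapsto\pi(x,\xi)\in A$, with action probabilities $\pi(a|x)=\Xi\{\xi:\pi(x,\xi)=a\}$. It is *deterministic* if it ignores $\xi$. We make the usual measurability assumptions on suprema over $\Pi$.

**Assumption V.** *The sets $\{(x,\xi,a):\pi(x,\xi)=a\}$, $\pi\in\Pi$, form a class of VC dimension $d<\infty$.*

This holds if the policies have finitely many real parameters and are computed with boundedly many comparisons and arithmetic operations [5], even when exponentials are allowed [15]. By Sauer's lemma, $\Pi$ has at most $(N|A|+1)^d$ patterns of actions on any $N$ pairs $(x,\xi)$.

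A *tree* of depth $H$ is a map $T:A^{<H}\to X$. A *run* of $\pi$ on $T$ uses independent seeds $\xi_1,\dots,\xi_H$ and produces the *path* $Y\in A^H$ given by

$$
x_t=T(Y_1,\dots,Y_{t-1}),\qquad Y_t=\pi(x_t,\xi_t).
$$

An *environment* of horizon $H$ is a distribution $D$ of pairs $(T,R)$, where $R:A^H\to[0,1]$ gives the return. A *scenario* is a draw of $(T,R)$ together with $H$ independent seeds. The value of $\pi$ is $V(\pi)=\mathbb E R(Y)$, and $\hat V(\pi)$ is the average of $R(Y)$ over $n$ independent scenarios. The *regret* of $\pi$ is $\sup_\Pi V-V(\pi)$. An *$\epsilon'$-approximate maximizer* is a policy $\pi\in\Pi$ with $\hat V(\pi)\ge\sup_\Pi\hat V-\epsilon'$.

Every simulator of an MDP or POMDP gives an environment, since fixing the initial state and the simulator's own random numbers fixes $(T,R)$. The return can be a normalized, truncated discounted sum. Conversely, every environment arises from known deterministic dynamics with a terminal reward. The state consists of $(T,R)$ and the actions so far, the policy sees only $x_t$, and $D$ is the initial distribution.

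**Definition 1.** *A **design** of width $m$ and depth $H$ consists of a finitely supported distribution $\mu$ on $\Pi$ and trees $T_1,\dots,T_m$ of depth $H$. Draw $\pi\sim\mu$ and run it independently on each tree. From now on $Y_i$ denotes its whole path on $T_i$, and $Y_S=(Y_i)_{i\in S}$. Let $I_m(H)$ be the supremum of $I(\pi;Y_{[m]})$ over designs. Put*

$$
C_m=\lim_{H\to\infty}\frac{I_m(H)}{H},\qquad C=C(\Pi)=\sup_m C_m .
$$

Conditionally on initial segments of the runs, their continuations form a design, with the posterior in place of $\mu$. Hence $I_m$ is subadditive and the limit exists. Under Assumption V,

$$
I(\pi;Y_{[m]})\le \mathrm{Ent}(Y_{[m]}\mid\text{seeds})\le d\log(m|A|^{H+1}+1),
$$

so $C\le d\log|A|$.

Finally, let $\mathrm{kl}(q,p)$ be the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(p)$. For $0<\epsilon<1$ put

$$
\kappa(\epsilon)=\min_{0\le p\le 1-\epsilon}\mathrm{kl}(p+\epsilon,p).
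$$

This function is convex, hence continuous, and equals $2\epsilon^2+O(\epsilon^4)$. An average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by $\epsilon$ or more with probability at most $2e^{-n\kappa(\epsilon)}$ [10].

## 3 Regret Bound in Terms of Capacity

**Theorem 1.** *Suppose Assumption V holds. Fix $\epsilon\in(0,1)$ and $c>C/\kappa(\epsilon)$. With probability tending to one as $H\to\infty$, uniformly over environments and over $n\ge cH$,*

$$
\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\epsilon ,
$$

*and every $\epsilon'$-approximate maximizer has regret at most $\epsilon+\epsilon'$.*

We use two published results.

- **Redundancy and capacity [17].** For any family of distributions $P_\pi$ on a finite set there is a distribution $Q$ such that every $\mathrm{KL}(P_\pi\|Q)$ is at most the supremum of $I(\pi;Y)$ over finitely supported priors.
- **Sample compression [19].** For a binary class of VC dimension at most $d$ there is $k=k(d)$ with the following property. Every finite sample labeled by a member of the class can be compressed to at most $k$ of its labeled points and $k$ extra bits. From these, a fixed rule reconstructs a function that is correct on the whole sample.

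*Proof.* There are three steps. We show that a bounded number of runs rarely reveals more than about $CH$ nats, deduce a covering bound, and pass from the cover to $\Pi$. Step 1 follows the classical strong converse for channels with feedback [23]. Compression was applied to trajectories in [7].

STEP 1. Fix $m$ and $\eta>0$. We claim that there is $\beta>0$ such that, for large $H$ and any $m$ trees, some distribution $Q$ on $(A^H)^m$ satisfies

$$
P_\pi\left\{y:P_\pi(y)>e^{(C+\eta)H}Q(y)\right\}\le e^{-\beta H}\quad\text{for all }\pi\in\Pi. \tag{1}
$$

Here $P_\pi$ is the joint law of the $m$ paths.

Choose $L$ with $I_m(L)+\log2\le(C+\eta/3)L$, and cut time into blocks of length $L$. Given the past of all runs, let $Q$ on the next block be the average of the uniform distribution and the distribution supplied by [17]. On a final incomplete block, let $Q$ be uniform.

Let $Z$ be the conditional log-likelihood ratio of $P_\pi$ to $Q$ on a complete block. Given the past,

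$$
\mathbb EZ\le(C+\eta/3)L,\qquad Z\le b:=\log(2|A|^{mL}),\qquad \Pr(Z<-u)\le e^{-u}.
$$

So $\mathbb EZ^2\le b^2+2$. Choose $0<\lambda\le1/b$ with $\lambda(b^2+2)\le\eta L/3$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$
\mathbb E e^{\lambda Z}\le e^{\lambda(C+2\eta/3)L}.
$$

The incomplete block adds at most $mL\log|A|$ to the log-likelihood ratio. Multiplying over blocks and applying Markov's inequality gives (1).

STEP 2. For any two policies, in $\Pi$ or not, let $\rho(\pi,\pi')$ be the probability that their paths differ on a random scenario. This is a pseudometric. We claim that for fixed $\delta,\eta>0$ and large $H$, uniformly over environments, $\Pi$ has a $\delta$-cover of size at most $e^{(C+\eta)H}$. It suffices to bound the size of any finite $F\subseteq\Pi$ whose members are more than $\delta$ apart.

Draw $H$ independent trees $T_j$ from the environment and $H^2$ auxiliary seeds $\zeta_{jt}$, and call these data $W$. Run a policy $\pi\in F$ on each tree, using seeds independent of $W$. Let $x_{jt}$ be the observations it meets. Label each triple $(x_{jt},\zeta_{jt},a)$, $a\in A$, by whether $\pi(x_{jt},\zeta_{jt})=a$, and apply compression for the class $F$.

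A *description* $\sigma$ lists at most $k$ indices $(j,t,a)$, their labels, and the extra bits. The number $K$ of descriptions is polynomial in $H$. Each description defines a policy $h_\sigma$, which takes the unique action that the reconstruction labels $1$, or a default action otherwise. This policy depends only on the trees, paths and auxiliary seeds of the runs named in $\sigma$. For some $\sigma$, it agrees with $\pi$ on all pairs $(x_{jt},\zeta_{jt})$.

For a policy $h$, let $\rho'(h)$ be the probability that $h$ and $\pi$ disagree at some $(x_t,\zeta_t)$ along a new run of $\pi$, with a new tree and new auxiliary seeds. Fix $u\in(0,1)$. The runs not named in $\sigma$ are independent of $h_\sigma$. So with probability at least $1-K(1-u)^{H-k}$, which exceeds $3/4$ for large $H$, some $\sigma$ has $\rho'(h_\sigma)\le u$.

To compare $\rho'$ with $\rho$, put $p_t=\Xi\{\xi:h(x_t,\xi)\ne\pi(x_t,\xi)\}$ along a run of $\pi$. Then

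$$
\rho'(h)=\mathbb E\Big[1-\prod_t(1-p_t)\Big]\ge(1-e^{-\delta/4})\Pr\Big(\sum_tp_t>\delta/4\Big).
$$

Since $p_t$ is determined before $\xi_t$ is drawn,

$$
\rho(\pi,h)\le\Pr\Big(\sum_tp_t>\delta/4\Big)+\mathbb E\sum_tp_t\mathbf 1\{p_1+\dots+p_t\le\delta/4\}
\le\frac{\rho'(h)}{1-e^{-\delta/4}}+\frac\delta4 .
$$

Take $u=(1-e^{-\delta/4})\delta/4$. With probability at least $3/4$, some $h_\sigma$ is then within $\delta/2$ of $\pi$.

At most one member of $F$ is within $\delta/2$ of $h_\sigma$. Call it $g_\sigma$ when it exists. For fixed $W$ and $\sigma$, it is a function of at most $k$ paths, and this function does not depend on $\pi$. By (1), with $m=k$ and $\eta/2$ in place of $\eta$,

$$
\sum_{\pi\in F}P_\pi(g_\sigma=\pi\mid W)\le e^{(C+\eta/2)H}+|F|e^{-\beta H}.
$$

The law of $W$ does not depend on $\pi$. Averaging over $W$ and summing over $\sigma$ gives

$$
\tfrac34|F|\le Ke^{(C+\eta/2)H}+K|F|e^{-\beta H}.
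$$

Thus $|F|\le e^{(C+\eta)H}$ for large $H$.

STEP 3. Choose $\eta\in(0,\epsilon/3)$ so that $\kappa'=\kappa(\epsilon-2\eta)$ satisfies $c\kappa'>C+\eta$. Then choose $\delta\le\eta$, with $1/\delta$ an integer, so that $2(3\delta)^\eta\le e^{-\kappa'}$. Take the cover from Step 2 and fix a center $\pi_0$.

For $\pi\in\Pi$ within $\delta$ of $\pi_0$, let $E_\pi$ be the set of scenarios on which their paths differ. Membership in $E_\pi$ is determined by the actions of $\pi$ at the $H$ pairs $(x_t,\xi_t)$ met by $\pi_0$. So these sets have at most $G=(NH|A|+1)^d$ traces on $N$ scenarios.

Extend the sample to $N=n/\delta$ scenarios. Suppose some $E_\pi$ contains at least $\eta n$ of the first $n$. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $3n=3\delta N$ scenarios in all. Under a random permutation, a fixed trace of this size has at least $\eta n$ members among the first $n$ with probability at most $2^n(3\delta)^{\eta n}\le e^{-n\kappa'}$. Therefore

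$$
\Pr(\text{some }E_\pi\text{ contains at least }\eta n\text{ of the }n\text{ scenarios})\le2Ge^{-n\kappa'}.
$$

Also, $|\hat V(\pi_0)-V(\pi_0)|\le\epsilon-2\eta$ except with probability $2e^{-n\kappa'}$. Outside these two events, every $\pi$ within $\delta$ of $\pi_0$ has

$$
|\hat V(\pi)-V(\pi)|\le\eta+(\epsilon-2\eta)+\delta\le\epsilon.
$$

Summing over centers bounds the failure probability by $(2G+2)e^{(C+\eta)H-n\kappa'}$. This tends to zero, because $H\le n/c$ and $G$ is polynomial in $n$.

For the regret, apply this conclusion with some $\epsilon_1<\epsilon$ such that $c\kappa(\epsilon_1)>C$. Fix $\pi^*\in\Pi$ of regret at most $(\epsilon-\epsilon_1)/2$. With probability tending to one, $\hat V(\pi^*)\ge V(\pi^*)-(\epsilon-\epsilon_1)/2$. An $\epsilon'$-approximate maximizer $\hat\pi$ then has

$$
V(\hat\pi)\ge\hat V(\pi^*)-\epsilon'-\epsilon_1\ge\sup_\Pi V-\epsilon-\epsilon'. \qquad\square
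$$

## 4 A Matching Lower Bound for Every Policy Class

The lower bound does not need Assumption V.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $0<c<C/\kappa(\epsilon)$, and let $n=\lceil cH\rceil$. There are finitely supported environments, one for each $H$, such that*

$$
\Pr\Big(\sup_{\pi\in\Pi}\big(\hat V(\pi)-V(\pi)\big)>\epsilon\Big)\to1 .
$$

We will attach independent random returns to the paths of a nearly optimal design. Two difficulties arise. Capacity controls only an average, and it pools $m$ trees whereas a scenario contains just one. The following lemma resolves both.

In a design, for $S\subseteq[m]$, let $\chi_S$ be the $\mu$-measure of the set of policies that, with the same seeds, follow the same path as $\pi$ on every $T_i$, $i\in S$. It is a function of $\pi$ and the seeds.

**Lemma 1.** *Fix $m$. There are $w_1,\dots,w_m\ge0$ with sum $C_m$, and a design of width $m$ for each depth $H$, such that for all $S\subseteq[m]$ and $\eta>0$,*

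$$
\Pr\big(\chi_S>e^{-(w(S)-\eta)H}\big)\to0,\qquad\text{where } w(S)=\sum_{i\in S}w_i .
$$

*Proof.* We select extremal designs, show that most of their time blocks look alike, and apply a law of large numbers. The use of blocks is in the spirit of local entropy averages [8].

STEP 1. The *profile* of a design is the vector $g$ with coordinates $g(S)=I(\pi;Y_S)/H$. Let $\mathcal K$ be the compact set of limits of profiles of designs whose depths tend to infinity. The maximum of $g([m])$ on $\mathcal K$ is $C_m$. Among the maximizers, let $g^*$ be the lexicographically *smallest*, for some fixed order of the coordinates.

Consider a probability measure on $\mathcal K$ whose mean is at most $g^*$ in every coordinate and at least $C_m$ in coordinate $[m]$. It is supported on the maximizers. Taking the coordinates in order then shows that it is the point mass at $g^*$. By weak compactness, we get the following statement.

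($*$) For every $\eta>0$ there are $\theta>0$ and $L_0$ with this property. If $G$ is the profile of a random design of depth $L\ge L_0$, with $\mathbb EG(S)\le g^*(S)+\theta$ for all $S$ and $\mathbb EG([m])\ge C_m-\theta$, then $\mathbb E\|G-g^*\|_\infty\le\eta^2$.

STEP 2. Take a design of depth $H$ and profile $g$. Cut its runs into $J=\lfloor H/L\rfloor$ blocks $Y_i^1,\dots,Y_i^J$ of length $L$, ignoring the remainder. Let $h_{b,i}$ be the entropy of the conditional law of $Y_i^b$, given the realized $\pi$ and earlier blocks. Put $U_b=(\lfloor h_{b,i}\rfloor)_{i\in[m]}$. Let $\mathcal F_{b-1}$ be generated by $U_1,\dots,U_b$ and the first $b-1$ blocks of all runs.

Given $\mathcal F_{b-1}$, the next blocks form a design of depth $L$. Let $G_b$ be its profile. The law of $Y_S^b$ given $(\pi,\mathcal F_{b-1})$ depends only on $(\pi,Y_S^{<b})$. As conditioning reduces entropy,

$$
L\sum_b\mathbb EG_b(S)\le\sum_bI(\pi;Y_S^b\mid Y_S^{<b})\le Hg(S).
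$$

Each $U_b$ takes at most $(L\log|A|+1)^m$ values, so the chain rule gives

$$
L\sum_b\mathbb EG_b([m])\ge Hg([m])-mL\log|A|-Jm\log(L\log|A|+1).
$$

Apply ($*$) to $G_b$ with $b$ uniform in $[J]$. For every sufficiently large fixed $L$, along any sequence of designs with $H\to\infty$ and $g\to g^*$, we eventually have

$$
\mathbb E\,\frac1J\sum_b\|G_b-g^*\|_\infty\le\eta^2. \tag{2}
$$

In particular, every large $L$ is the depth of a design with profile within $\eta^2$ of $g^*$. We can therefore choose a design for *every* depth so that the profiles tend to $g^*$. Fix these designs.

STEP 3. Fix $S$, and take $L\ge m/\eta$ large enough for (2). Let

$$
Z_b=\log P(Y_S^b\mid\pi,\mathcal F_{b-1})-\log P(Y_S^b\mid\mathcal F_{b-1}).
$$

Center the first logarithm given $(\pi,\mathcal F_{b-1})$ and the second given $\mathcal F_{b-1}$. This gives two martingale difference sequences, with variances bounded in terms of $m,L,|A|$. The difference of the centering terms is within $m$ of $LG_b(S)$, because $\mathcal F_{b-1}$ determines each $h_{b,i}$ to within $1$. Chebyshev's inequality, together with Markov's inequality applied to (2), yields

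$$
\limsup_H\Pr\Big(\sum_bZ_b<(g^*(S)-3\eta)H\Big)\le\eta. \tag{3}
$$

Write $\tilde Y=(Y_S^1,\dots,Y_S^J)$ and define

$$
\Lambda=\prod_b\frac{P(Y_S^b\mid Y_S^{<b})}{P(Y_S^b\mid\mathcal F_{b-1})},\qquad
\Lambda'=\frac{\mu(\pi\mid\tilde Y)}{\mu(\pi\mid Y_S,\text{seeds})}.
$$

Both have expectation at most $1$. For $\Lambda$, condition successively on the $\mathcal F_{b-1}$. For $\Lambda'$, condition on $Y_S$ and the seeds. The denominator of $\Lambda'$ is $\mu(\pi)/\chi_S$, so Bayes' rule gives

$$
-\log\chi_S=\sum_bZ_b-\log\Lambda-\log\Lambda'.
$$

Each of $\log\Lambda$ and $\log\Lambda'$ exceeds $\sqrt H$ with probability at most $e^{-\sqrt H}$. Since $\eta$ in (3) is arbitrary, the conclusion of the lemma holds with $g^*(S)$ in place of $w(S)$.

Finally, $I(\pi;Y_S)=\mathrm{Ent}(Y_S)-\sum_{i\in S}\mathrm{Ent}(Y_i\mid\pi)$ is monotone and submodular in $S$, and hence so is $g^*$. The numbers $w_i=g^*([i])-g^*([i-1])$ are therefore nonnegative, sum to $C_m$, and satisfy $w(S)\le g^*(S)$. $\square$

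*Proof of Theorem 2.* We use the second moment method followed by concentration, as is customary for the random energy model [3]. Choose $m$ and $0<p<q<1$ with

$$
q-p>\epsilon,\qquad c\,\mathrm{kl}(q,p)<C_m .
$$

Take the designs of Lemma 1 and discard indices with $w_i=0$. The environment picks a *type* $i$ with probability $w_i/C_m$, uses the tree $T_i$, and draws the returns $R(y)$, $y\in A^H$, independently from Bernoulli$(p)$. Every policy has value $p$.

Let $n_i$ be the number of scenarios of type $i$, and put

$$
a_i=\Pr(\mathrm{Bin}(n_i,p)\ge qn_i)=e^{-n_i\mathrm{kl}(q,p)+o(H)}.
$$

We have $n_i/H\to cw_i/C_m$ in probability. So for some fixed $\eta>0$, with probability tending to one,

$$
a_i\ge e^{-(w_i-2\eta)H}\quad\text{for all }i. \tag{4}
$$

Fix $\theta\in(0,1)$, to be chosen below. For nonempty $S$, an *$S$-tuple* consists of one scenario of each type in $S$. Call it *bad* for $\pi$ if its seeds give $\chi_S>e^{-(w(S)-\eta)H}$. Call $\pi$ *good* if, for every nonempty $S$, less than a fraction $\theta^m$ of the $S$-tuples are bad. By Lemma 1 and Markov's inequality, the good policies have $\mu$-measure at least $1/2$ with probability tending to one. Condition on types and seeds for which this and (4) hold. Only the returns remain random.

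Let $S(\pi,\pi')$ be the set of types $i$ such that $\pi$ and $\pi'$ share their path on at least $\theta n_i$ scenarios of type $i$. If $\pi$ is good and $S(\pi,\pi')=S\ne\emptyset$, they share their paths on some $S$-tuple that is not bad for $\pi$. Hence, for good $\pi$ and large $H$,

$$
\mu\{\pi':S(\pi,\pi')=S\}\le n^me^{-(w(S)-\eta)H}\le\prod_{i\in S}a_i. \tag{5}
$$

The outer inequality also holds for $S=\emptyset$.

Let $\mathcal E_\pi$ be the event that, for every $i$, the total return of $\pi$ on scenarios of type $i$ is at least $qn_i$. Its probability is $a=\prod_ia_i$. Put $r=1/\min(p,1-p)$. Conditioning on $j$ returns multiplies any probability by at most $r^j$. Different types are independent, so with $S=S(\pi,\pi')$,

$$
\Pr(\mathcal E_\pi\cap\mathcal E_{\pi'})\le\prod_{i\in S}a_i\prod_{i\notin S}a_i^2r^{\theta n_i}\le\frac{a^2r^{\theta n}}{\prod_{i\in S}a_i}.
$$

Let $Z$ be the $\mu$-measure of the good policies for which $\mathcal E_\pi$ occurs. Then $\mathbb EZ\ge a/2$, and (5) gives $\mathbb EZ^2\le2^ma^2r^{\theta n}$. Let $\Phi$ be the maximum of $\hat V$ on the support of $\mu$. By Cauchy–Schwarz,

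$$
\Pr(\Phi\ge q)\ge\Pr(Z>0)\ge2^{-m-2}r^{-\theta n}. \tag{6}
$$

Changing the returns of one scenario changes $\Phi$ by at most $1/n$. The bounded differences inequality [18] gives $\Pr(|\Phi-\mathbb E\Phi|\ge u)\le2e^{-2nu^2}$. Take $u=(q-p-\epsilon)/3$, and choose $\theta$ with $\theta\log r<2u^2$. Then (6) forces $\mathbb E\Phi>q-u$ for large $H$. Thus $\Phi>q-2u>p+\epsilon$ with probability tending to one. $\square$

## 5 Capacity and Combinatorial Dimensions

Consider a complete binary tree whose internal nodes carry pairs $(x,s)$. A class of real functions *$\alpha$-shatters* it if each branch has a function $f$ in the class with $f(x)\ge s+\alpha$ wherever the branch turns right, and $f(x)\le s-\alpha$ wherever it turns left. The supremum of the depths of such trees is the *sequential fat-shattering dimension* at scale $\alpha$ [21].

**Theorem 3.** *$C(\Pi)=0$ if and only if, for every $a\in A$, the class $\{x\mapsto\pi(a|x):\pi\in\Pi\}$ has finite sequential fat-shattering dimension at every scale.*

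*Proof.* Suppose the dimensions are finite, and fix $\alpha>0$. We use the sequential covering bound of [21]. For a bounded class with these dimensions finite, every binary tree of observations has a family of real labelings, of size polynomial in the depth, such that each function is within $\alpha$, along each branch, of some labeling.

Encode actions in binary and apply this bound for each $a$. For any tree of depth $H$ we obtain $K=\mathrm{poly}(H)$ predictors $v:A^{<H}\to[0,1]^A$. For every policy and path, some predictor is within $\alpha$ of the action probabilities all along that path. Turn each predictor into a law on paths by normalizing the weights $v(a)+\alpha$, and let $Q$ be the average of these laws. Then

$$
P_\pi(y)\le K(1+2\alpha|A|)^HQ(y)\quad\text{for all }\pi,y.
$$

Hence $C_1\le2\alpha|A|$ for every $\alpha$. Running $m$ trees one after another shows that $I_m(H)\le I_1(mH)$. So $C=0$.

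Conversely, suppose that for some $a$ and $\alpha$ arbitrarily deep trees are $\alpha$-shattered. We extract thresholds by the argument of Hodges [9], used for real functions in [14]. It rests on the fact that a sufficiently deep binary tree, colored with a fixed number of colors, contains an embedded monochromatic complete subtree of any prescribed depth.

First pass to a subtree on which all the numbers $s$ are within $\alpha/2$ of one number $s_0$. Then repeat the following for $i=1,2,\dots$. Take the function $f_i$ of any remaining branch. Pass to a subtree on which $f_i\ge s_0$ throughout, or $f_i<s_0$ throughout. Let $x_i$ be the observation at its root. Continue in its left half in the first case, and in its right half in the second.

Keep only the steps of the more frequent case. For any $N$ this gives $f_1,\dots,f_N$ and $x_1,\dots,x_N$ such that, for each $j$, the values $\{f_i(x_j):i\le j\}$ and $\{f_i(x_j):i>j\}$ lie on opposite sides of an interval of length $\alpha/2$.

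Take $N=6|A|^H$ and the uniform prior on the corresponding policies. A history whose posterior has an atom larger than $1/3$ has probability less than $3/N$. So at each time, with probability at least $1/2$, some set $\{i\le j\}$ has posterior mass in $[1/3,2/3]$. In that case present $x_j$. By Pinsker's inequality, the next action carries information at least $2\cdot\frac29\cdot(\alpha/2)^2=\alpha^2/9$. Hence $C\ge\alpha^2/18$. $\square$

For deterministic classes there is an exact formula. A set of paths in $A^H$ is *$b$-regular* if it is nonempty and each proper prefix of its members has exactly $b$ continuations by one action.

**Definition 2.** *A deterministic class **realizes** positive integers $(b_1,\dots,b_m)$ at depth $H$ if there are trees $T_i$ and $b_i$-regular sets $\mathcal L_i\subseteq A^H$ such that every element of $\mathcal L_1\times\dots\times\mathcal L_m$ is the tuple of paths of some policy. Its **branching number** $B$ is the supremum of $b_1\cdots b_m$ over all $m$ and all vectors realized at every depth.*

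**Theorem 4.** *Let $\Pi$ be deterministic and satisfy Assumption V. Then $B$ is finite and $C=\log B$. Moreover, fix $\epsilon\in(0,1)$ and $0<c<(\log B)/\kappa(\epsilon)$, and let $g$ range over maps from $\lceil cH\rceil$ scenarios to $\Pi$. Then, as $H\to\infty$,*

$$
\inf_g\sup_D\Pr(\text{the policy chosen by }g\text{ has regret}>\epsilon)\to1 .
$$

*Proof.* A prior that is uniform on $\prod_i\mathcal L_i$ shows that $C\ge\log B$, so $B$ is finite. Steps 1 and 2 prove the reverse inequality, and Step 3 proves the minimax bound.

STEP 1. Fix $m$. There is a depth $r$ at which no vector of length $m$ with product greater than $B$ is realized.

Say that every nonempty set of words contains a $b$-ary tree of depth $0$. It contains one of depth $j+1$ if there are a word $v$ and $b$ actions $a$ such that, for each of them, the members extending $va$ contain one of depth $j$. If $\mathcal L\subseteq A^L$ contains no $(b+1)$-ary tree of depth $r$, then

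$$
|\mathcal L|\le b^L(L|A|+1)^r. \tag{7}
$$

This is a form of Sauer's lemma for trees (compare [22]). To see it, rank each prefix by the deepest $(b+1)$-ary tree among its extensions in $\mathcal L$. At most $b$ children keep their parent's rank, and the rank drops fewer than $r$ times along a word. A word is thus specified by the positions and actions of the drops, and one of $b$ choices at each other position.

Call a subset of $(A^L)^m$ *feasible* if there are $m$ trees on which each of its elements is the tuple of paths of some policy. Let $\prod_i\mathcal L_i$ be nonempty and feasible, and let $b_i$ be the largest arity of a depth $r$ tree in $\mathcal L_i$. Keeping only the observations at the branching words realizes $(b_1,\dots,b_m)$ at depth $r$. So $\prod_ib_i\le B$, and (7) gives

$$
\log\prod_i|\mathcal L_i|\le\ell:=L\log B+rm\log(L|A|+1).
$$

For $Z=(Z_1,\dots,Z_m)$ with feasible support, put $\Delta=\sum_i\mathrm{Ent}(Z_i)-\mathrm{Ent}(Z)\ge0$. If $\Delta=0$, the support is a product and $\mathrm{Ent}(Z)\le\ell$. The laws with feasible support form a compact set. So there is $K$, depending only on $\Pi,m,L$, such that they all satisfy

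$$
\mathrm{Ent}(Z)\le\ell+1+K\Delta. \tag{8}
$$

STEP 2. We make $\Delta$ small by delaying the runs by random amounts. Take a design of depth $JL$ and extend its trees arbitrarily to greater depths. For a vector $s$ of nonnegative integers, let $F(s)$ be the joint entropy of the first $s_iL$ actions of run $i$, $i\in[m]$. Let $\mathbf e_i$ be the unit vectors and $\mathbf 1$ their sum. Put

$$
\phi_i(s)=F(s+\mathbf e_i)-F(s)\in[0,L\log|A|].
$$

Given these initial segments, the next blocks $Z$ have feasible support. Apply (8) conditionally, and use $\mathrm{Ent}(Z)\ge\sum_i\mathrm{Ent}(Z_i\mid Z_j,\,j\ne i)$. This gives

$$
F(s+\mathbf 1)-F(s)\le\ell+1+K\sum_i\big[\phi_i(s)-\phi_i(s+\mathbf 1-\mathbf e_i)\big].
$$

Let $s=t\mathbf 1+u$, with $u$ uniform on $\{0,\dots,M-1\}^m$. A shift by $\mathbf 1-\mathbf e_i$ changes the law of $s$ by at most $m/M$ in total variation. So each bracket has mean at most $mL\log|A|/M$. Summing over $0\le t<J$,

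$$
I(\pi;Y_{[m]})\le\mathbb EF(J\mathbf 1+u)\le mML\log|A|+J\Big(\ell+1+\frac{Km^2L\log|A|}{M}\Big).
$$

Divide by $JL$, and let $J$, then $M$, then $L$ tend to infinity. We get $C_m\le\log B$.

STEP 3. Take a vector with product $B$ and all $b_i\ge2$, realized at depth $H$ by $T_i$ and $\mathcal L_i$. Choose $0<p<q<1$ with $q-p>\epsilon$ and $c\,\mathrm{kl}(q,p)<\log B$. Draw independent uniform paths $v_i\in\mathcal L_i$.

The environment $D_v$ uses $T_i$ with probability $\lambda_i=\log b_i/\log B$. Its returns are then independent, Bernoulli$(q)$ at $v_i$ and Bernoulli$(p)$ elsewhere. Some policy has value $q$. If the chosen policy follows $\hat v_i$ on $T_i$, its regret is

$$
(q-p)\sum_i\lambda_i\mathbf 1\{\hat v_i\ne v_i\}.
$$

We may reveal the type of each scenario to $g$. Fix $i$, and compare the sample with one in which all returns of type $i$ are Bernoulli$(p)$. By the law of large numbers, for some fixed $\eta>0$ the likelihood ratio is at most $b_i^He^{-\eta H}$ with probability $1-o(1)$. Under the comparison law, $\hat v_i$ is independent of $v_i$. Hence

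$$
\Pr(\hat v_i=v_i)\le o(1)+e^{-\eta H},
$$

uniformly in $g$. So the regret equals $q-p$ with probability tending to one, on average over $v$ and hence for some $v$. $\square$

### Example 1

For affine halfspaces in $\mathbb R^k$, used as policies with two actions, $B=2^k$. Indeed, they cut $N$ points in $O(N^k)$ ways, and they induce $k$ independent thresholds on the positive coordinate axes. The minimax sample size is therefore asymptotic to $kH\log2/\kappa(\epsilon)$.

Every integer $b\ge2$ is a branching number. Let an observation consist of $b-1$ reals, and let policy $\theta\in\mathbb R$ report how many lie below $\theta$. Then $b$-ary search realizes $(b)$, while $m$ trees contain at most $mb^H$ cut points. On the other hand, indicators of sets of size at most $d$ have $C=0$ by Theorem 3, however large $d$ is.

### Example 2

Let $X=[k]\times\mathbb R$. At $(i,u)$, policy $\theta\in\mathbb R^k$ plays $\mathbf 1\{\theta_i\le u\}$, flipped with probability $\beta\in(0,1/2)$. Put $C_0=\mathrm{kl}(\beta,1/2)$. We claim that $C=kC_0$.

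For the lower bound, take independent uniform coordinates, and let tree $i$ always query the posterior median of $\theta_i$, as in Horstein's scheme [11]. Each step of each run yields $C_0$ nats. Only finitely many cells of the prior matter, so it can be replaced by a finitely supported one.

For the upper bound, take any design of width $m$. Write $\theta_i$ as a quantile function of a uniform variable $U_i$, so that each query compares some $U_i$ with a number. By the law of large numbers for the flips, a run has likelihood at most $e^{(C_0+\eta)H}2^{-H}$ with probability $1-o(1)$. Put $r=e^{-(C_0+2\eta)H}$. Comparison with a uniform path independent of $U$ shows that some query comes within $r$ of its $U_i$ with probability at most

$$
o(1)+2mHr\,e^{(C_0+\eta)H}=o(1).
$$

Otherwise the paths are determined by the flips and by $U$ rounded to precision $r$. Fano's inequality gives

$$
I(\theta;Y_{[m]})\le\mathrm{Ent}(Y_{[m]}\mid\text{flips})\le k\log(1/r)+o(H),
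$$

which proves the claim. As $\beta$ approaches $1/2$, the number of scenarios needed per unit of horizon tends to zero, although the VC dimension does not change.

## References

[1] Bartlett, P.L. & Tewari, A. (2007) Sample complexity of policy search with known dynamics. *Advances in Neural Information Processing Systems 19*.

[2] Chase, H. & Freitag, J. (2018) Model theory and combinatorics of banned sequences. arXiv:1801.07640.

[3] Derrida, B. (1981) Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* **24**.

[4] Doron-Arad, I., Mehalel, I. & Mossel, E. (2026) Stochastic autoregressive learning. arXiv:2608.07224.

[5] Goldberg, P.W. & Jerrum, M.R. (1995) Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**.

[6] Guingona, V. & Hill, C.D. (2013) On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. arXiv:1307.4113.

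[7] Hanneke, S., Mehalel, I. & Moran, S. (2026) Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.

[8] Hochman, M. & Shmerkin, P. (2012) Local entropy averages and projections of fractal measures. *Annals of Mathematics* **175**.

[9] Hodges, W. (1997) *A Shorter Model Theory.* Cambridge University Press.

[10] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**.

[11] Horstein, M. (1963) Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* **9**.

[12] Jia, Z., Li, G., Rakhlin, A., Sekhari, A. & Srebro, N. (2023) When is agnostic reinforcement learning statistically tractable? *Advances in Neural Information Processing Systems 36*.

[13] Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T. & Srebro, N. (2025) A theory of learning with autoregressive chain of thought. arXiv:2503.07932.

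[14] Jung, Y.H., Kim, B. & Tewari, A. (2020) On the equivalence between online and private learnability beyond binary classification. *Advances in Neural Information Processing Systems 33*.

[15] Karpinski, M. & Macintyre, A. (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences* **54**.

[16] Kearns, M., Mansour, Y. & Ng, A.Y. (2000) Approximate planning in large POMDPs via reusable trajectories. *Advances in Neural Information Processing Systems 12*.

[17] Kemperman, J.H.B. (1974) On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae (Proceedings)* **77**.

[18] McDiarmid, C. (1989) On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

[19] Moran, S. & Yehudayoff, A. (2016) Sample compression schemes for VC classes. *Journal of the ACM* **63**.

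[20] Ng, A.Y. & Jordan, M.I. (2000) PEGASUS: a policy search method for large MDPs and POMDPs. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*.

[21] Rakhlin, A., Sridharan, K. & Tewari, A. (2015) Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* **161**.

[22] Walker, R. (2022) Tree dimension and the Sauer-Shelah dichotomy. arXiv:2203.12211.

[23] Wolfowitz, J. (1978) *Coding Theorems of Information Theory*, 3rd edition. Springer.
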